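# On the Risk of Data Enriched Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A small study of a target population can be supplemented by a larger study of a related population. For logistic regression, Zheng, Dasgupta, Xie, Haris and Chen (2019) combine the two fitted coefficient vectors through a matrix weight derived from a fourth order expansion. Their main theorem says that the mean squared error (MSE) of the combination is asymptotically no larger than that of the small study alone. We give a short proof, based on one completed square and one orthogonal decomposition of a normal vector. It covers every dimension and every fixed difference between the populations, and it compares the whole asymptotic MSE matrices. We also show that the theorem has to be read as a statement about asymptotic MSE. The stronger reading, that the inequality holds for all sufficiently large samples, is false in every dimension. Any excess MSE is $O(n^{-2})$, and we compute its coefficient.

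## 1. Introduction

Studies designed for a specific population are expensive and tend to be small, while large studies of other populations are often at hand. Borrowing from the big data lowers variance and adds bias. An investigator therefore wants to know that the net effect is not harmful.

Chen, Owen and Shi (2015) studied this question for linear regression. Zheng et al. (2019) took it up for logistic regression. Let $n$ be the size of the small study, $R_S$ the MSE of its maximum likelihood estimator, and $R_h$ the MSE of their estimator with the estimated higher order weight. Their Theorem 3 states that $R_h\le R_S$ holds asymptotically when the two sample sizes grow proportionally. This can mean two things.

- **(A)** The asymptotic MSE is no larger, so that $\limsup R_h/R_S\le1$. This is the guarantee announced in their abstract.
- **(B)** $R_h\le R_S$ for all large $n$, or at least $R_h\le R_S+o(n^{-2})$. This is suggested by their outline of the proof.

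We prove (A). We do not prove (B), because it is false. Instead we determine $R_h-R_S$ to order $n^{-2}$ whenever the populations differ.

The argument outlined by Zheng et al. expands both estimators to order $n^{-2}$, evaluates the gain of an oracle weight, and then controls the cost of estimating that weight. Our proof of (A) needs none of these steps. It uses only the linear approximation to the two estimators, and the higher order coefficients in the weight matter only through being bounded. We know of no other proof of the theorem. Our comparison rests on the main text of the 2019 version, since its web appendix and the 2025 journal version were not available to us.

The ingredients have a history. The closest argument is that of Gu, Taylor and Mukherjee (2020, Proposition 2). They reduce a different matrix weighted estimator, also built from a rank one estimate of bias, to scalar shrinkage, and use an independence property to compute its variance. Splitting an estimator into a pooled part and an independent difference is classical; see Hausman (1978), Green and Strawderman (1991) and, recently, Wang and Lin (2026). The shrinkage factor that appears below is of the type introduced by Thompson (1968). Conditions comparing a trace with a largest eigenvalue are familiar from Bock (1975) and Hansen (2016). Higher order risk differences for empirical Bayes estimators are studied by Ju, Wahlberg and Hjalmarsson (2025). What we add is an exact rank one form for the full higher order weight, and the risk comparisons that follow from it.

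Section 2 defines the estimator and derives this form. Section 3 states the theorems, Section 4 works out two examples, and Section 5 discusses the scope of the results. The theorems are proved in the Appendix.

## 2. Methods

### 2.1 Notation and Model

The subscripts $S$ and $B$ mark the small and the big data, and $j$ stands for either. The sample sizes are $n=n_S$ and $n_B$. Let $\mu(t)=e^t/(1+e^t)$. The binary outcomes are independent, with
$$
\Pr(Y_i=1)=\mu(x_i^T\beta_j)\quad(i\in j),\qquad \beta_S=\beta,\quad\beta_B=\beta+\gamma .
$$
The dimension $p$ and the vectors $\beta,\gamma\in\mathbb R^p$ are fixed, and we condition on the covariates. Let $\hat\beta_S,\hat\beta_B$ be the separate maximum likelihood estimators and $\hat\gamma=\hat\beta_B-\hat\beta_S$. Put
$$
\Sigma_j(b)=\sum_{i\in j}\mu'(x_i^Tb)x_ix_i^T,\qquad \Sigma_j=\Sigma_j(\beta_j),\qquad P=n\Sigma_S^{-1},\qquad T=n(\Sigma_S^{-1}+\Sigma_B^{-1}).
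$$
The original theorem leaves the regularity of the designs implicit. We use the following condition.

**(C1)** $n_B/n\to r\in(0,\infty)$, the averages $n_j^{-1}\sum_{i\in j}\|x_i\|^4$ are bounded, and $n_j^{-1}\Sigma_j(b)$ has a positive definite limit for each $b$.

We write $P_0,T_0$ for the limits of $P,T$.

### 2.2 Weighted shrinkage estimator

For a $p\times p$ matrix $W$, let $\hat\beta_W=W\hat\beta_S+(I-W)\hat\beta_B$. Zheng et al. build their weight from the formal expansion
$$
\hat\beta_j-\beta_j=n_j^{-1/2}B_j+n_j^{-1}C_j+n_j^{-3/2}D_j+n_j^{-2}E_j+\cdots .
$$
Let $c_j,d_j,e_j$ be the means of $C_j,D_j,E_j$, and let $v_j=\operatorname{Var}(C_j)$, $\rho_j=\operatorname{Cov}(B_j,C_j)$ and $\nu_j=\operatorname{Cov}(B_j,D_j)$. We call these six quantities the *coefficients*. Set
$$
\begin{aligned}
a_j&=n_j^{-1}c_j+n_j^{-3/2}d_j+n_j^{-2}e_j,\qquad F=(n_Sn_B)^{-1}c_Sc_B^T,\\
\Omega_j&=\Sigma_j^{-1}+n_j^{-3/2}(\rho_j+\rho_j^T)+n_j^{-2}(c_jc_j^T+v_j+\nu_j+\nu_j^T).
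\end{aligned}
$$
Their higher order weight is
$$
W_h=(A_{11}-A_{10})(A_{00}+A_{11}-A_{01}-A_{10})^{-1},
$$
where
$$
A_{00}=\Omega_S,\qquad A_{01}=A_{10}^T=a_S\gamma^T+F,\qquad A_{11}=\gamma\gamma^T+\gamma a_B^T+a_B\gamma^T+\Omega_B .
$$
A hat on any of these quantities means that $\gamma$ is replaced by $\hat\gamma$, and $\Sigma_j$ and the coefficients by estimates, with $\hat\Sigma_j$ and $\hat v_j$ symmetric. The estimator under study is $\tilde\beta=\hat\beta_{\hat W_h}$. For its limit distribution we need less than consistency of the estimated coefficients.

**(C2)** $n(\hat\Sigma_j^{-1}-\Sigma_j^{-1})=o_p(1)$, and the estimated coefficients are $O_p(1)$.

Convergence in probability does not control expectations. For statements about exact MSEs we therefore take the usual plug-in estimates.

**(C3)** $\Sigma_j$ and the coefficients are estimated by evaluating them at $\hat\beta_j$. The coefficients and their first two derivatives in $\beta_j$ are bounded near the true value, uniformly in large $n$.

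These bounds hold whenever $n_j^{-1}\sum_{i\in j}\|x_i\|^k$ is bounded for each $k$ (Appendix A.5). In particular, the design requirements hold almost surely for independent draws from a nondegenerate Gaussian distribution, with or without an intercept.

A logistic maximum likelihood estimator fails to exist with positive probability, so an exact MSE needs a convention. In
$$
R_h=E\|\tilde\beta-\beta\|^2,\qquad R_S=E\|\hat\beta_S-\beta\|^2,
$$
an estimate that is undefined or has norm above $n$ is replaced by $0$. Under (C1) and (C3) this happens with exponentially small probability.

### 2.3 Relationship between the weighted and the small data estimators

Let $a=a_B-a_S$, and define
$$
m=\gamma+a,\qquad \delta=na,\qquad N=n(A_{00}-A_{01}),\qquad H=n(\Omega_S+\Omega_B-F-F^T-aa^T).
$$

**Lemma 1:** If $H$ is positive definite, then $W_h$ is defined and $n(I-W_h)\gamma$ equals
$$
g_n=NH^{-1}\left\{\frac{1+m^TH^{-1}\delta}{n^{-1}+m^TH^{-1}m}\,m-\delta\right\}.\tag{1}
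$$
The same identity holds with hats. Hence $\tilde\beta=\hat\beta_S+n^{-1}\hat g_n$ when $\hat H$ is positive definite.

*Proof.* Completing the square gives $A_{00}+A_{11}-A_{01}-A_{10}=mm^T+H/n$. Therefore $I-W_h=N(H+nmm^T)^{-1}$. If $s$ is the fraction in (1), then
$$
(H+nmm^T)H^{-1}(sm-\delta)=\{s(1+nm^TH^{-1}m)-nm^TH^{-1}\delta\}m-\delta=nm-\delta=n\gamma .
$$
Multiply on the left by $N(H+nmm^T)^{-1}$. ∎

The last display is an instance of the Sherman–Morrison formula. Put $\eta=(n/n_B)c_B-c_S$. When the coefficients are bounded, the definitions give
$$
H=T+O(n^{-1/2}),\quad N=P-c_S\gamma^T+O(n^{-1/2}),\quad \delta=\eta+O(n^{-1/2}),\quad m=\gamma+O(n^{-1}).\tag{2}
$$

## 3. Theoretical Results

The first theorem is Theorem 3 of Zheng et al. in sense (A), strengthened to a matrix inequality.

**Theorem 1:** Assume (C1) and (C2). Then $\sqrt n(\hat\beta_S-\beta)$ and $\sqrt n(\tilde\beta-\beta)$ converge in distribution to vectors $Z$ and $\tilde Z$, and
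$$
EZZ^T-E\tilde Z\tilde Z^T
$$
is zero if $\gamma\ne0$ and positive definite if $\gamma=0$. Under (C1) and (C3), moreover, $nR_S\to E\|Z\|^2$ and $nR_h\to E\|\tilde Z\|^2$. Thus
$$
\lim_{n\to\infty}R_h/R_S\le1,
$$
with strict inequality exactly when $\gamma=0$.

The other two theorems concern (B) and are not needed for Theorem 1. Regard $P,T,c_S,\eta$ and $\gamma=\beta_B-\beta_S$ as functions of $(\beta_S,\beta_B)$. A dot denotes the Jacobian in $\beta_S$ with $\beta_B$ held fixed, so $\dot\gamma=-I$. For $\gamma\neq0$, put
$$
q=\gamma^TT^{-1}\gamma,\qquad u=PT^{-1}\left\{\frac{1+\gamma^TT^{-1}\eta}{q}\,\gamma-\eta\right\}.
$$

**Theorem 2:** Assume (C1), (C3) and $\gamma\ne0$. Then
$$
R_h-R_S=n^{-2}K_n+O(n^{-5/2}),\qquad K_n=\|u\|^2-\|c_S\|^2+2\operatorname{tr}\{(\dot u-\dot c_S)P\},
$$
and $K_n$ is bounded.

**Theorem 3:** Fix $\beta$, and assume (C1) and (C3) at $\gamma=0$. Let $J=P_0T_0^{-1}P_0$, evaluated at $\gamma=0$.

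1. If $2\operatorname{tr}J>5\lambda_{\max}(J)$, then for each sufficiently small $\gamma$ we have $R_h<R_S$ for all large $n$.
2. If $2\operatorname{tr}J<5\lambda_{\max}(J)$, then there are arbitrarily small fixed $\gamma$ for which $\liminf n^2(R_h-R_S)>0$.

All three results come from (1). If $\gamma\ne0$, the denominator in (1) stays away from zero, so weighting moves $\hat\beta_S$ by only $O_p(n^{-1})$. If $\gamma=0$, weighting moves $\hat\beta_S$, in the limit, part of the way to the pooled estimator. The direction and length of this move are independent of the pooled estimator, so the move can only help. This gives Theorem 1. Theorems 2 and 3 follow from one Taylor expansion of (1).

## 4. Analysis of two designs

**An intercept only model.** Let $p=1$ and $x_i=1$ for all $i$. Then $P=2+2\cosh\beta_S$ and $u=P/\gamma$, and formula (6) below gives $c_S=\sinh\beta_S$. At $\beta=0$ we have
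$$
P=4,\qquad u=4/\gamma,\qquad \dot u=4/\gamma^2,\qquad c_S=0,\qquad \dot c_S=1 .
$$
By Theorem 2, for every $r$ and every $\gamma\ne0$,
$$
R_h-R_S=\left(\frac{48}{\gamma^2}-8\right)n^{-2}+O(n^{-5/2}).
$$
At $\gamma=1$ the leading term is $40/n^2$. So (B) is false, and the general bound $R_h\le R_S+O(n^{-2})$ given by Theorems 1 and 2 has the best possible order.

The truncation in Section 2.2 is not the cause. Here a finite $\hat\beta_S$ satisfies $|\hat\beta_S|\le\log n$ and is never truncated. The excess loss of $\tilde\beta$ arises on the event $\mathcal E$ of Lemma 2, where nothing is replaced.

**Orthogonal covariates.** Let $\beta=0$, and let $n_j^{-1}\sum_{i\in j}x_ix_i^T$ converge to the same diagonal matrix $\Lambda$ in both studies, with (C1) and (C3) in force. Then $J=4r(1+r)^{-1}\Lambda^{-1}$.

If $\Lambda=I$, the first case of Theorem 3 applies exactly when $p\ge3$. If $\Lambda=\operatorname{diag}(1,\dots,1,1/p)$, the second case applies, because $2(2p-1)<5p$. Hence (B) fails in every dimension, and rescaling one covariate is enough to produce the failure.

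## 5. Discussion

Theorem 1 does not depend on the values of the higher order coefficients. Its matrix inequality also gives the same comparison of asymptotic risks for every nonnegative quadratic loss, including squared error in the linear predictor. Like the original theorem, it concerns a fixed $\gamma$, and we claim no uniformity in $\gamma$.

There is a reason to avoid the oracle weight. Let $p\ge2$ and $\gamma\ne0$, and take a unit vector $w$ orthogonal to $\gamma$. For the fixed weight $W=I-tww^T$, Lemma 2 shows that $n$ times the MSE converges to
$$
\operatorname{tr}P_0-2t\,w^TP_0w+t^2w^TT_0w ,
$$
which is below $\operatorname{tr}P_0$ for small $t>0$. The oracle therefore gains at order $n^{-1}$, while the estimated weight gains nothing at that order. In this case their MSEs are not within $O(n^{-2})$ of each other, contrary to the second assertion of Theorem 2 of Zheng et al. Conclusion (A) holds nonetheless.

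## Appendix: Proofs

Throughout, $n$ is large and the constants in $O(\cdot)$ are nonrandom. Write
$$
h_j=\hat\beta_j-\beta_j,\qquad U_j=\sum_{i\in j}x_i\{Y_i-\mu(x_i^T\beta_j)\},\qquad \xi=n^{-1/2}(\|U_S\|+\|U_B\|).
$$
The scores $U_S,U_B$ are independent and centered, with covariances $\Sigma_S,\Sigma_B$. Every derivative of $\mu$ is bounded.

### A.1 The maximum likelihood estimators

The following facts are standard. We prove them for completeness.

**Lemma 2:** Assume (C1). Each moment of $\xi$ is bounded in $n$. For each sufficiently small $\epsilon>0$ there is an event $\mathcal E$, with $\Pr(\mathcal E^c)$ exponentially small in $n$, on which both estimators exist and
$$
\|h_j\|\le\epsilon,\qquad h_j=O(n^{-1/2}\xi),\qquad h_j=\Sigma_j^{-1}U_j+O(n^{-1}\xi^2).\tag{3}
$$
Also $\sqrt n(h_S,h_B)$ converges in distribution to $(Z,Z_B)$, where $Z$ and $Z_B$ are independent centered normal vectors with covariances $P_0$ and $T_0-P_0$.

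*Proof.* By Hoeffding's (1963) inequality, the $k$th coordinate of $U_j$ satisfies
$$
\Pr(|U_{jk}|\ge t)\le2\exp\Big(-2t^2\Big/\sum_{i\in j}x_{ik}^2\Big).
$$
The sum is $O(n)$, which bounds the moments of $\xi$.

The functions $n^{-1}\Sigma_j(b)$ are Lipschitz, uniformly in $n$. So there is $\lambda>0$ such that, for small $\epsilon$, $\Sigma_j(b)\succeq\lambda nI$ whenever $\|b-\beta_j\|\le\epsilon$. Let $\mathcal E$ be the event that $\|U_j\|<\lambda n\epsilon/2$ for both $j$. The tail bound makes $\Pr(\mathcal E^c)$ exponentially small.

For $\|h\|\le\epsilon$, the strictly concave log likelihood $\ell_j$ satisfies
$$
\ell_j(\beta_j+h)-\ell_j(\beta_j)\le\|U_j\|\,\|h\|-\lambda n\|h\|^2/2 .
$$
On $\mathcal E$ this is negative when $\|h\|=\epsilon$. Hence the maximizer exists, lies inside the ball, and satisfies $\|h_j\|\le2\|U_j\|/(\lambda n)$. The score equation is
$$
U_j=\sum_{i\in j}x_i\{\mu(x_i^T\beta_j+x_i^Th_j)-\mu(x_i^T\beta_j)\}.\tag{4}
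$$
Its right side is $\Sigma_jh_j+O(n\|h_j\|^2)$, which proves (3). Since $n^{-3/2}\sum_i\|x_i\|^3\to0$, Lyapunov's central limit theorem gives the last claim. ∎

### A.2 Proof of Theorem 1

By (C2) and the calculation giving (2),
$$
\hat H=T_0+o_p(1),\qquad \hat N=P_0-\hat c_S\hat\gamma^T+o_p(1),\qquad \hat\delta=O_p(1),\qquad \hat m=\hat\gamma+O_p(n^{-1}).
$$
In particular, Lemma 1 applies with probability tending to one.

*The case $\gamma\ne0$.* The denominator in $\hat g_n$ converges in probability to $\gamma^TT_0^{-1}\gamma>0$. Thus $\hat g_n=O_p(1)$, and we may take $\tilde Z=Z$.

*The case $\gamma=0$.* Now $\hat N\to P_0$ in probability. Jointly with $\sqrt nh_S$, the vector $\sqrt n\,\hat m$ converges in distribution to $G=Z_B-Z$, which has covariance $T_0$. Put $L=P_0T_0^{-1}G$ and $Q=G^TT_0^{-1}G$. By (1) and the continuous mapping theorem,
$$
\tilde Z=Z+\frac{L}{1+Q}.
$$
The vector $V=Z+L$ is jointly normal with $G$, and $\operatorname{Cov}(V,G)=-P_0+P_0=0$. So $V$ is centered and independent of $(L,Q)$. Since
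$$
Z=V-L,\qquad \tilde Z=V-\frac{Q}{1+Q}L,
$$
we obtain
$$
EZZ^T-E\tilde Z\tilde Z^T=E\left[\left\{1-\Big(\frac{Q}{1+Q}\Big)^2\right\}LL^T\right].
$$
This is positive definite, because the scalar factor is positive and $L$ is nondegenerate.

*Convergence of the MSEs.* Assume (C3), which implies (C2) by Lemma 2, and take $\epsilon$ small. On $\mathcal E$, the quantities $\hat N,\hat\delta,\hat m$ are bounded, and the eigenvalues of $\hat H$ lie in a fixed compact subset of $(0,\infty)$. Since $t/(n^{-1}+t^2)\le\sqrt n$ for all $t\ge0$, formula (1) gives $\hat g_n=O(\sqrt n)$.

So on $\mathcal E$ both estimates are bounded, neither is replaced, and both errors are $O\{n^{-1/2}(1+\xi)\}$. Off $\mathcal E$ both losses are at most $(n+\|\beta\|)^2$, so they contribute an exponentially small amount. Hence $n$ times either loss is uniformly integrable, and the expectations converge. ∎

### A.3 Proof of Theorem 2

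We first compute the moments of $h_j$. Expand (4) one order further and substitute (3) into the quadratic term. On $\mathcal E$,
$$
h_j=\Sigma_j^{-1}U_j-\tfrac12\Sigma_j^{-1}\sum_{i\in j}\mu''(x_i^T\beta_j)\,x_i\,(x_i^T\Sigma_j^{-1}U_j)^2+O(n^{-3/2}\xi^3).\tag{5}
$$
The quadratic term is $n_j^{-1}C_j$. Its mean gives the usual bias coefficient (Cordeiro and McCullagh, 1991),
$$
c_j=-\frac{n_j}{2}\,\Sigma_j^{-1}\sum_{i\in j}\mu''(x_i^T\beta_j)\,x_i\,(x_i^T\Sigma_j^{-1}x_i).\tag{6}
$$
By the Cauchy–Schwarz inequality, restricting a moment of the scores to $\mathcal E$ changes it by an exponentially small amount. Therefore (3) and (5) give, each with error $O(n^{-1/2})$,
$$
nE(h_S;\mathcal E)=c_S,\qquad nE(h_Sh_S^T;\mathcal E)=P,\qquad nE(h_Bh_S^T;\mathcal E)=0.\tag{7}
$$

Take $\epsilon<\|\gamma\|/4$ small. On the product of the $\epsilon$-balls about $\beta_S$ and $\beta_B$, the denominator in (1) is bounded away from zero. By (C1) and (C3), $g_n$ and its first two derivatives are then uniformly bounded there, and $\hat g_n=g_n(\hat\beta_S,\hat\beta_B)$. Let $g_n'$ denote the Jacobian in $\beta_B$. On $\mathcal E$, Lemma 1 and Taylor's theorem give
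$$
\begin{aligned}
n^2\big(\|\tilde\beta-\beta\|^2-\|h_S\|^2\big)&=\|\hat g_n\|^2+2nh_S^T\hat g_n\\
&=\|g_n\|^2+2nh_S^T(g_n+\dot g_nh_S+g_n'h_B)+O\{n^{-1/2}(\xi+\xi^3)\}.
\end{aligned}
$$
The contribution of $\mathcal E^c$ is again exponentially small, so (7) yields
$$
n^2(R_h-R_S)=\|g_n\|^2+2c_S^Tg_n+2\operatorname{tr}(\dot g_nP)+O(n^{-1/2}).\tag{8}
$$

Under (C3), the estimates (2) also hold for first derivatives. Thus, up to $O(n^{-1/2})$ in value and first derivative, $g_n$ equals
$$
(P-c_S\gamma^T)T^{-1}\left\{\frac{1+\gamma^TT^{-1}\eta}{q}\gamma-\eta\right\}=u-c_S .
$$
The equality holds because $\gamma^TT^{-1}$ times the vector in braces is $1$. Substituting into (8) proves the theorem. ∎

### A.4 Proof of Theorem 3

Condition (C3) at $\gamma=0$ gives the same bounds for all small $\gamma$. The estimates below are uniform in large $n$ as $\gamma\to0$. Since $q$ is of exact order $\|\gamma\|^2$ and $\dot\gamma=-I$,
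$$
u=\frac{PT^{-1}\gamma}{q}+O(1),\qquad \dot u=-\frac{PT^{-1}}{q}+\frac{2PT^{-1}\gamma\gamma^TT^{-1}}{q^2}+O(\|\gamma\|^{-1}).
$$
Consequently
$$
qK_n=5\,\frac{\|PT^{-1}\gamma\|^2}{\gamma^TT^{-1}\gamma}-2\operatorname{tr}(PT^{-1}P)+O(\|\gamma\|).
$$
Replacing $T$ on the right by its value at $\gamma=0$ adds another $O(\|\gamma\|)$. Now let $n\to\infty$. The ratio then depends only on the direction of $\gamma$, and its maximum over directions is
$$
\lambda_{\max}(T_0^{-1/2}P_0^2T_0^{-1/2})=\lambda_{\max}(J).
$$
In the first case, $\limsup K_n<0$ for all sufficiently small $\gamma\ne0$. In the second, $\liminf K_n>0$ for all sufficiently small $\gamma\neq0$ in a maximizing direction. Theorem 2 gives both conclusions for $\gamma\ne0$, and Theorem 1 covers $\gamma=0$. ∎

### A.5 The bounds in (C3)

Suppose that (C1) holds and each empirical moment of the covariates is bounded. The right side of (4) is a nonrandom function of $h_j$. Solving it order by order shows that $B_j,C_j,D_j,E_j$ are polynomials in $n_j^{-1/2}U_j$, in the entries of $n_j\Sigma_j^{-1}$, and in the entries of finitely many of the averages
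$$
M_k=n_j^{-1}\sum_{i\in j}\mu^{(k-1)}(x_i^T\beta_j)\,x_i^{\otimes k},\qquad k\ge2 .
$$
For $k\ge2$, the $k$th cumulant of $n_j^{-1/2}U_j$ is $n_j^{1-k/2}M_k$. Each of the six coefficients is therefore a fixed polynomial in $n_j^{-1/2}$ and the entries of $n_j\Sigma_j^{-1}$ and the $M_k$. These quantities and their first two derivatives are bounded near the true $\beta_j$, uniformly in large $n$. ∎
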